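# A COVARIANCE MODULUS FOR GAUSSIAN PARTIAL LINEAR MODELS WITH CONVEX NUISANCE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accuracy attainable for a linear coefficient in a partial linear model depends on two function classes, one for the nonparametric part and one for the regression of the linear covariate on the other covariates. We describe this dependence by a single modulus. The setting is any fixed design, Gaussian errors with known variances, and any two symmetric convex classes of functions bounded by the sample size $n$. The modulus measures how much spurious covariance a random pair of nuisance functions can create when it explains at most half the variance of every statistic. It gives the minimax risk within a factor of order $\log^4 n$ if the entropy index $H$ of the classes is at most $n^{2/3}/\log^3 n$, and in general after both quantities are truncated at $H^{-1/2}$. A companion result, with no entropy restriction, treats the squared norm of a Gaussian mean over any such class. For additive models with $K$ components of bounded variation, we find that root-$n$ estimation under every design is possible up to $K=n^{1/3}$ and no further, apart from logarithmic factors.

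*Key words and phrases:* Additive model, maximal correlation, minimax risk, modulus of continuity, quadratic functional, Stein kernel.

## 1. Introduction

Additive partial linear models (APLMs) describe the effect of a covariate $X$ by a coefficient $\beta$ and adjust for further covariates $\boldsymbol Z$ through a sum $g$ of univariate functions. Liu, Wang and Liang (2011) proved that spline least squares estimates $\beta$ at the root-$n$ rate. Their conditions place both $g$ and $\Gamma=E(X\mid\boldsymbol Z)$ in an additive Hölder class with a fixed number of components, and they raised the problem of letting that number grow. Behind this lies a general question. Given a class for $\Gamma$ and a class for $g$, how accurately can $\beta$ be estimated?

Sharp answers have mostly been obtained one class at a time, for instance under smoothness (Robins et al. (2009)) and sparsity (Cai and Guo (2017); Bradic et al. (2019)). The modulus of Donoho (1994) applies to every convex class for $g$ after conditioning on $X$ (Armstrong, Kolesár and Kwon (2020)), but conditioning discards what is known about $\Gamma$. Double machine learning (Chernozhukov et al. (2018)) uses both classes. Its error bound has been sharpened by Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026). The resulting rates are optimal for the worst classes with given approximation and estimation errors, and need not be optimal for a given pair of classes.

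The difficulty is that the confounding bias is bilinear in $(\Gamma,g)$. Even for the squared norm of a Gaussian mean, the general theory of Donoho and Nussbaum (1990) requires an orthosymmetric, quadratically convex parameter set. Other sets have needed separate constructions (Cai and Low (2005); Collier, Comminges and Tsybakov (2017)).

We give one answer for all bounded symmetric convex classes in the Gaussian model with a fixed design and known variances. Call a prior *faint* if it explains at most half the variance of every statistic. Up to logarithmic factors, and in the range specified in Theorem 1, the minimax risk is determined by the cross-covariance matrices of faint priors. Thus a lower bound needs no likelihood calculation, and an upper bound needs no construction of an estimator.

The proof has two parts. First, we show that a least favorable pair of priors can be reduced to faint priors. Decompositions into concentrated or weakly correlated measures appear in Austin (2018), Eldan (2020), and El Alaoui and Montanari (2022). Here the pieces must have a spectral gap and must be chosen from noisy data without revealing $\beta$. We achieve this by iterating the information bottleneck of Tishby, Pereira and Bialek (1999).

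Second, we show that weighted sums of logarithmically many draws from a faint prior can imitate a change in the Gaussian noise. Moment matching has served this purpose for product priors (Wang et al. (2008)). To dispense with product structure, we use the iterated Stein kernels of Courtade, Fathi and Pananjady (2019) and Fathi (2021).

Section 2 defines the modulus and states the main results. Section 3 applies them to APLMs with many components. Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. The Modulus and the Minimax Risk

We condition on $\boldsymbol Z_1,\dots,\boldsymbol Z_n$, which may include any other linear covariates, and identify a function with its vector of values at these points. The observations are
$$
x=\Gamma+\tilde x,\qquad y=\beta x+g+\varepsilon, \tag{2.1}
$$
where $\tilde x$ and $\varepsilon$ are independent $N(0,I_n)$ vectors, $|\beta|\le1$, and
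$$\theta=(\Gamma,g)\in\Theta=\mathcal A\times\mathcal G\subset\mathbb R^{2n}.$$
The minimax risk $R=R(\mathcal A,\mathcal G)$ is the infimum of those $r$ for which some estimator, possibly randomized, has $P(|\hat\beta-\beta|>r)\le1/4$ for all $\beta$ and $\theta$.

Let $N(r)$ be the number of Euclidean balls of radius $r$ needed to cover $\Theta$. The entropy index is
$$
H=\inf_{r>0}\{1+r^2+\log N(r)\}.
$$
Thus $H/n$ is the usual entropy bound on the mean squared error for the nuisance functions. Throughout, $c$ and $C$ are positive absolute constants, and $n$ exceeds an absolute constant.

### 2.1. Faint priors

**Definition.** A law $\mu$ with finite second moments is *faint* if, for independent $\theta\sim\mu$ and $\xi\sim N(0,I)$, every square integrable statistic $T$ satisfies
$$
\operatorname{Var}\big[E\{T(\theta+\xi)\mid\theta\}\big]\le\tfrac12\operatorname{Var}\{T(\theta+\xi)\}. \tag{2.2}
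$$

Equivalently, the squared maximal correlation of $\theta$ and $\theta+\xi$ is at most $1/2$. A faint prior may be discrete, and its marginal law may be easy to distinguish from pure noise.

Write $\Delta(\mu)=\operatorname{Cov}_\mu(\Gamma,g)$ for the $n\times n$ cross-covariance matrix, and $\|\cdot\|_F$ for the Frobenius norm. The *covariance modulus* is
$$
\omega=\omega(\mathcal A,\mathcal G)=\sup\{\delta:\ \|\Delta(\mu)-\delta I\|_F\le1\text{ for some faint }\mu\text{ on }\Theta\}. \tag{2.3}
$$
A point mass and Lemma A.1 give
$$
n^{-1/2}\le\omega\le n^{-1/2}+2H/n. \tag{2.4}
$$

### 2.2. Estimation of the linear coefficient

For a set $\mathcal G$, let $\mathcal G^{[m]}$ consist of the sums $\sum_{j\le m}a_jg_j$ with $g_j\in\mathcal G$ and $\sum_j|a_j|\le1$.

**Theorem 1.** *Consider model* (2.1) *with compact classes $\mathcal A,\mathcal G\subset[-n,n]^n$, and put $h=H^{-1/2}$.*

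(a) *If both classes are convex and symmetric about zero, then*
$$
\frac{c\min(\omega,h)}{\log^4n}\le\min(R,h)\le C\,\omega\log^4n .
$$

(b) *If moreover $\mathcal A\subset\mathcal G$, then $R\ge c\,\delta/\log^4n$ whenever some faint $\mu$ has $\mu(\Theta)\ge1-1/n$ and $\|\Delta(\mu)-\delta I\|_F\le1$. In particular, $R\ge c\,\omega/\log^4n$.*

(c) *Without convexity or symmetry, and with $m=4\lceil\log n\rceil$,*
$$
\min(R,h)\le C\,\omega(\mathcal A^{[2]},\mathcal G^{[2]})\log^4n,
\qquad
R(\mathcal A^{[m]},\mathcal G^{[m]})\ge\frac{c\min(\omega,h)}{\log^4n}.
$$

Part (b) covers a common class for $\Gamma$ and $g$, as in Liu, Wang and Liang (2011). Part (c) covers sparse linear and sparse additive classes, for which passing to $\mathcal G^{[m]}$ multiplies the sparsity by at most $m$. Part (a) and (2.4) give the following.

**Corollary 1.** *Assume the conditions of Theorem* 1(a). *If $H\le n^{2/3}/\log^3n$, then*
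$$c\,\omega/\log^4n\le R\le C\,\omega\log^4n.$$
*If $H\le n^{1-\gamma}$ for a fixed $\gamma>0$, then $\sqrt nR$ is bounded by a power of $\log n$ if and only if $\sqrt n\,\omega$ is.*

The theorem can be read as an oracle property. For symmetric convex classes,
$$
\omega=\sup_{\mu\text{ faint on }\Theta}\ \inf_{\operatorname{tr}Q=1}\big\{\|Q\|_F+|\langle Q,\Delta(\mu)\rangle|\big\}. \tag{2.5}
$$
Indeed, the braces equal the maximum of $\langle Q,t\Delta(\mu)+E\rangle$ over $|t|\le1$ and $\|E\|_F\le1$. Interchanging this maximum with the infimum gives (2.3), because $(\Gamma,tg)$ is again faint.

Spline least squares is essentially a bilinear estimator $x^{\mathrm T}Qy$, with $Q$ a normalized residual projection. The two terms in (2.5) correspond to the standard deviation and the bias of such an estimator after centering. In (2.5), however, the centering and $Q$ may depend on the prior. Theorem 1 says that, in its range, one estimator does nearly as well as this oracle does in its worst case.

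### 2.3. Estimation of the confounding term

Now let $\beta=0$ be known, and let $R_2$ be the minimax root mean squared error for $\Gamma^{\mathrm T}g$ over $\Theta$. Define
$$
\omega_1=\sup\{|\Gamma^{\mathrm T}g|:(\Gamma,g)\in\Theta,\ \min(\|\Gamma\|,\|g\|)\le1\},
$$
$$
\omega_2=\sup\{|\operatorname{tr}\Delta(\mu)|:\mu\text{ faint on }\Theta,\ \|\Delta(\mu)\|_F\le1\}.
$$

**Theorem 2.** *For all compact symmetric convex sets $\mathcal A,\mathcal G\subset[-n,n]^n$,*
$$
\frac{c(\omega_1+\omega_2)}{\log^4n}\le R_2\le C(\omega_1+\omega_2)\log^4n+\frac Cn .
$$

No truncation is needed here. For $\mathcal A=\mathcal G$, the same bounds hold for estimating $\|g\|^2$ from $N(g,I_n)$ over $\mathcal G$. In one direction, split the observation into two independent $N(g/\sqrt2,I_n)$ vectors. In the other, use $\Gamma^{\mathrm T}g=\|(\Gamma+g)/2\|^2-\|(\Gamma-g)/2\|^2$. Neither orthosymmetry nor quadratic convexity is required.

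## 3. Additive Components of Bounded Variation

The following criterion supplies faint priors from any dictionary, without an incoherence condition.

**Proposition 1.** *Let $\theta=\sum_aN_a\phi_a$ be a finite sum with independent Poisson variables $N_a$ and fixed vectors $\phi_a$. If $\|\phi_a\|\le1$ for all $a$ and $\operatorname{Cov}(\theta)\preceq I/2$, then $\theta$ is faint.*

Take $\boldsymbol Z_i\in[0,1]^K$. Let $\mathcal A=\mathcal G$ consist of the functions $\sum_{k\le K}\nu_k([0,z_k])$, where each $\nu_k$ is a signed measure of total variation at most one. Thresholds and monotone effects are allowed.

**Theorem 3.** *Consider model* (2.1) *with these classes and $K\le n^{2/3}$.*

(a) *For every design, $R\le C\{n^{-1/2}+K^{3/2}\sqrt{\log n}/n\}$.*

(b) *If the $Z_{ik}$ are independent and uniform, then with probability tending to one the risk conditional on the design satisfies $R\ge c(K/n)^{3/4}/\log^5n$.*

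(c) *If $K=q+1\ge n^{1/3}$, where $q$ is prime and $q^2$ divides $n$, then some design has $R\ge cK^{3/2}/(n\log^5n)$.*

Up to logarithms, the root-$n$ boundary is therefore $K=n^{1/3}$, both for the worst design and for a typical uniform design. The minimax squared error for $g$ is of order $Kn^{-2/3}$ (Sadhanala and Tibshirani (2019)), so the usual $n^{-1/4}$ requirement on nuisance estimates stops at $K=n^{1/6}$. Part (a) uses explicit balancing weights. Parts (b) and (c) follow from Theorem 1(b) by computing a covariance matrix.

## 4. Discussion

We have reduced a bilinear minimax problem over general convex classes to second moments of priors with a spectral gap. In the lower bounds, convexity serves only to form logarithmically many averages, which cancel the effect of higher moments.

We have not proved the upper bound of Theorem 1 above the level $H^{-1/2}$, and the powers of $\log n$ are probably not optimal. The general upper bounds rest on minimax tests, so they give no efficient algorithm, and they use normality and known variances. They apply conditionally to random designs. The lower bounds allow the least favorable functions to depend on the design, and an unconditional characterization remains open.

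## Appendix

### A.1. Assumptions and standard facts

The classes are compact subsets of $[-n,n]^n$, so $H\le Cn\log n$. Convexity is assumed only where stated. Put $S_\beta(u,v)=(u,v+\beta u)$ and $\Sigma_\beta=S_\beta S_\beta^{\mathrm T}$. Then $(x,y)=S_\beta(\theta+\xi)$ with $\xi\sim N(0,I_{2n})$. For $|\beta|\le1$, we have $\|S_\beta^{\pm1}\|\le2$ and $\|\Sigma_\beta-I\|\le2|\beta|$.

We write TV for total variation distance and $I(\cdot\,;\cdot)$ for mutual information. The *overlap* of two laws is $1-\mathrm{TV}$. Besides Pinsker's inequality and the Gaussian and Poisson Poincaré inequalities, we use the following facts.

**(F1)** If $\Sigma\preceq s^2I$, any law $P$ can be coupled to $N(0,\Sigma)$ with mean squared distance at most $2s^2\mathrm{KL}\{P\|N(0,\Sigma)\}$ (Talagrand (1996)).

**(F2)** If $(e,e')$ is Gaussian with canonical correlations at most $\rho$, and $A$ is independent of $e'$ given $e$, then $I(A;e')\le\rho^2I(A;e)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux (2014, Chap. 5)).

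**(F3)** Maximal correlation is symmetric and does not increase when either variable is processed. For independent pairs, it is the largest of the individual maximal correlations (Witsenhausen (1975)).

**(F4)** $I(\theta;\theta+\xi)\ge\frac12E\|\theta-E(\theta\mid\theta+\xi)\|^2$ (Guo, Shamai and Verdú (2005)).

**(F5)** For two dominated composite hypotheses, the minimax sum of testing errors is the supremum of the overlaps of their finite mixtures (Le Cam (1986, Chap. 16)).

The triangle inequality in $L^2\{\min(P_0,P_1)\}$ also gives
$$
|E_0f-E_1f|\le\sqrt2\{\operatorname{sd}_0(f)+\operatorname{sd}_1(f)\}\quad\text{if }\mathrm{TV}(P_0,P_1)\le1/2. \tag{A.1}
$$

### A.2. Technical lemmas

**Lemma A.1.**

(i) *The image of a collection of independent faint vectors under a linear contraction is faint.*

(ii) *If $\theta$ is faint, then $\operatorname{Cov}(\theta)\preceq I$, and for $T=T(\theta+\xi)$,*
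$$\operatorname{Var}T\le2E\operatorname{Var}(T\mid\theta)\le2E\|\nabla T\|^2.$$

(iii) *If $\theta$ takes values in a set of entropy index at most $H$, then $I(\theta;\theta+\xi)\le H$. If $\theta$ is also faint, then $\operatorname{tr}\operatorname{Cov}(\theta)\le4H$.*

**Proof.** For a contraction $B$, the vector $B\theta+\xi$ can be generated by adding independent noise to $B(\theta+\xi)$. So (i) follows from (F3). For (ii), apply (2.2) to linear statistics, and then use the variance decomposition and the Gaussian Poincaré inequality.

For (iii), comparison with the uniform Gaussian mixture over an $r$-net bounds the information by $\log N(r)+r^2/2$. By (F3), the posterior mean explains at most half the variance of each coordinate of a faint $\theta$. Now use (F4). ∎

The next lemma concerns a variable $U$ with finitely many values and a channel $W=a(U)+e$. Given $U$, the noise $e$ is centered Gaussian with covariance at most $2\sigma^2I$; the covariance may depend on $U$. A *label* is a random variable with finitely many values. For labels $B$ and $L$, define
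$$
J(B\mid L)=\frac1\Lambda\int_\Lambda^{2\Lambda}I(B;W+\sqrt v\,\zeta\mid L)\,dv .
$$
Here $\zeta$ is independent standard normal, and $W$ is a *fresh* output, meaning that it is independent of $(B,L)$ given $U$. The functional $J$ obeys the chain rule, and $J(B)\le I(U;W)$.

**Lemma A.2.** *Let $\eta=10^{-3}$, $I(U;W)\le H'$, $2^{-m}H'\le\eta/2$ with $m\ge1$, and $\Lambda=(9\sigma m/\eta)^2$. Let $W_1,\dots,W_m$ be outputs that are independent given $U$. There are labels $A_1,\dots,A_m$, with $L_r=(A_1,\dots,A_r)$ and $A_r$ drawn by a kernel from $(W_r,L_{r-1})$, such that*
$$
\sum_{r\le m}I(A_r;W_r\mid L_{r-1})\le H'/\eta, \tag{A.2}
$$
*and every label $B$ satisfies*
$$
J(B\mid L_m)\le2\eta\,I(B;U\mid L_m)+\eta. \tag{A.3}
$$

**Proof.** Put $\kappa=3\sigma/\sqrt\Lambda=\eta/(3m)$.

*Step 1.* We show that, for any law of $U$ and any label $B$, there is a label $\hat B$ drawn from one output $W$ with
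$$
I(\hat B;W)\le I(B;U),\qquad J(\hat B)\ge J(B)-\kappa I(B;U). \tag{A.4}
$$
The argument is a form of the Wasserstein continuity of entropy (Polyanskiy and Wu (2016)).

Take $W$ fresh for $B$, and draw $\hat B$ from the conditional law of $B$ given $W$. Then $(\hat B,W)$ and $(B,W)$ have the same law. With $I_0=I(B;U)$, this gives $I(\hat B;W)\le I_0$. Hence $I(\hat B;W\mid U)$ and $I(\hat B;U)$ are also at most $I_0$.

Apply (F1) conditionally on $(U,\hat B)$. This produces an output $W'$ that is fresh for $\hat B$ and has $E\|W-W'\|^2\le4\sigma^2I_0$. With $b=\sigma\sqrt\Lambda$, write
$$
W+\sqrt v\,\zeta=(W'+\sqrt{v-b}\,\zeta_1)+(W-W'+\sqrt b\,\zeta_2).
$$
Given the first summand, the second carries at most $E\|W-W'\|^2/(2b)$ units of information about $\hat B$. Therefore
$$
I(B;W+\sqrt v\,\zeta)\le I(\hat B;W'+\sqrt{v-b}\,\zeta_1)+2\sigma^2I_0/b .
$$
Average over $v\in[\Lambda,2\Lambda]$. Shifting this interval by $b$ costs at most $bI_0/\Lambda$. Since $b/\Lambda+2\sigma^2/b=\kappa$, (A.4) follows.

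*Step 2.* Define
$$D_t(L)=\sup_B\{J(B\mid L)-tI(B;U\mid L)\}.$$
Given $L$ and $t$, put $t'=t+2\kappa$. Choose a label $A$, drawn from $L$ and a fresh output $W$, for which
$$
J(A\mid L)-t'I(A;W\mid L)
$$
is nonnegative and within $\eta/4$ of its supremum. Since $I(A;U\mid L)\le I(A;W\mid L)$, nonnegativity gives
$$
2\kappa I(A;U\mid L)\le D_t(L). \tag{A.5}
$$
For any $B$, apply (A.4) to the label $(A,B)$, conditionally on $L$. The choice of $A$ yields
$$
J(A,B\mid L)-(t'+\kappa)I(A,B;U\mid L)\le J(A\mid L)-t'I(A;U\mid L)+\eta/4 .
$$
The chain rule and (A.5) now give
$$
D_{t+3\kappa}(L,A)\le\kappa I(A;U\mid L)+\eta/4\le\tfrac12D_t(L)+\eta/4 .
$$
Start with $t=\eta$ and trivial $L$, for which $D_t\le H'$. After $m$ repetitions, $D_{2\eta}(L_m)\le\eta$, which is (A.3).

Nonnegativity also gives $\eta I(A_r;W_r\mid L_{r-1})\le J(A_r\mid L_{r-1})$. These terms sum to $J(L_m)\le H'$, proving (A.2). ∎

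**Lemma A.3.** *Let $\pi_0,\pi_1$ be finitely supported priors on a set of entropy index at most $H\le Cn\log n$, and let $0\le\delta\le H^{-1/2}$. Suppose that the law of $\theta+\xi$ under $\pi_0$ and the law of $S_\delta(\theta+\xi)$ under $\pi_1$ have overlap at least $n^{-14}$.*

*Then there are independent vectors $\theta_i=(\Gamma_i,g_i)$, with values in the supports of $\pi_i$, and a number $\lambda\in[c/\log^2n,1/2]$, such that $\lambda(\Gamma_0+\Gamma_1,\ g_0-g_1)$ has a faint law $\mu^*$ and*
$$
\|\Delta(\mu^*)-\lambda^2\delta I\|_F\le1,\qquad\lambda\|E\theta_0-S_\delta E\theta_1\|\le1 .
$$

**Proof.** Write $S^{(i)}=S_{i\delta}$ and $\Sigma^{(i)}=\Sigma_{i\delta}$ for $i=0,1$.

*Step 1: increasing the overlap.* Let $p_0,p_1$ be the two data densities, and let $p$ be $\min(p_0,p_1)$ normalized to have mass one. Under hypothesis $i$, reweight the joint law of $(\theta,\xi)$ by $p/p_i\le n^{14}$, evaluated at the data. The data now have law $p$ under both hypotheses. Let $\pi_i'$ be the new law of $\theta$.

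The conditional law of $\xi$ given $\theta$ has average divergence at most $14\log n$ from $N(0,I)$. By (F1), we can replace $\xi$ by a standard normal vector independent of $\theta$, moving the data by at most $C\sqrt{\log n}$ in expectation.

Add independent $N(0,vI)$ noise, where $v$ is a large multiple of $\log n$. It follows that the two laws of
$$
\tilde w=S^{(i)}\theta+N(0,\Sigma^{(i)}+vI),\qquad\theta\sim\pi_i',
$$
are within $1/100$ in total variation.

*Step 2: splitting the data.* Let $i$ be uniform on $\{0,1\}$ and put $U=(i,\theta)$. Take $H'=2H$, take $m\asymp\log n$ as required by Lemma A.2, and put $\sigma^2=(m+1)(1+v)$.

Form $W_r=\tilde w+\zeta_r$ for $r=1,\dots,m+1$. The added vectors are centered Gaussian, independent of $(U,\tilde w)$, with
$$\operatorname{Cov}(\zeta_r,\zeta_s)=\{\sigma^21_{r=s}-(1+v)\}I.$$
Given $U$, the errors $e_r=W_r-S^{(i)}\theta$ satisfy
$$
\operatorname{Cov}(e_r,e_s)=\sigma^21_{r=s}I+\Sigma^{(i)}-I .
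$$
Their joint covariance lies between $\sigma^2I/2$ and $2\sigma^2I$. The canonical correlations between any one error and the others are at most $\rho=4\delta\sqrt m/\sigma^2$. Also, $I(U;W_r)\le\log2+H\le H'$.

Call the experiment *ideal* if the $e_r$ are independent given $U$, with the same marginal laws. Choose the kernels of Lemma A.2 in the ideal experiment, and use them in the actual experiment too. There $(L_m,W_{m+1})$ is generated from $\tilde w$ without knowledge of $i$. Its two laws are therefore within $1/100$.

We compare the experiments by making $e_1,e_2,\dots,e_m$ independent of the later errors, one at a time. At step $r$, the divergence between the two laws of $(U,L_r,e_{r+1},\dots,e_{m+1})$ is
$$
I(A_r;e_{r+1},\dots,e_{m+1}\mid U,L_{r-1})\le\rho^2I(A_r;W_r\mid L_{r-1}),
$$
by (F2). The information on the right has its ideal value, because the earlier errors are already independent. A similar use of (F2) appears in Hadar et al. (2019).

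By Pinsker's inequality and (A.2), the total change in total variation is at most
$$
\rho\sqrt{mH'/\eta}\le C\delta\sqrt H/v=o(1).
$$
From now on we work in the ideal experiment. There the two laws of $(L,W)=(L_m,W_{m+1})$ are within $1/50$, and $W$ is fresh.

*Step 3: obtaining a spectral gap.* For each value of $(L,i)$, choose a label $B$ that maximizes
$$J(B\mid L,i)-\tfrac12I(B;U\mid L,i).$$
A maximizer exists by Carathéodory's theorem. Indeed, the objective has the form $\Psi(\mu)-E\Psi(\mu_B)$, where $\mu_B$ is the posterior and $\Psi$ is continuous on a finite-dimensional simplex.

The maximum is nonnegative. Applying (A.3) to the label $(i,B)$ gives
$$
\tfrac12I(B;U\mid L,i)\le J(B\mid L,i)\le2\eta\{\log2+I(B;U\mid L,i)\}+\eta .
$$
Hence $I(B;U\mid L,i)\le12\eta$. Under each hypothesis, further conditioning on $B$ therefore changes the conditional law of $W$ by at most $2\sqrt{6\eta}$ in expected total variation.

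Let $a_i(\ell)=P(L=\ell\mid i)$, and let $P_{i\ell}$ be the law of $W$ given $(i,\ell)$. Step 2 implies
$$
\sum_\ell\min_ia_i(\ell)\ge\frac{49}{50},\qquad
\sum_\ell\min_ia_i(\ell)\,\mathrm{TV}(P_{0\ell},P_{1\ell})\le\frac1{25}.
$$
Since $(1/25+4\sqrt{6\eta})/(49/50)<1/2$, we can choose $\ell$, and one value of $B$ under each hypothesis, so that the two laws of $W$ are within $1/2$. Let $\theta_0,\theta_1$ be independent, with the corresponding conditional laws of $\theta$.

Put $w_i=S^{(i)}\theta_i+N\{0,\Sigma^{(i)}+(\sigma^2-1+2\Lambda)I\}$. This is a fresh output with added noise of variance $2\Lambda$. By maximality, every further label $B'$ satisfies
$$I(B';w_i)\le J(B')\le\tfrac12I(B';\theta_i).$$
Take $P(B'=\pm1\mid\theta_i)=\{1\pm tf(\theta_i)\}/2$ with $f$ centered, and let $t\to0$. This gives
$$\operatorname{Var}E\{f(\theta_i)\mid w_i\}\le\tfrac12\operatorname{Var}f(\theta_i).$$

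The noise in $w_i$ has covariance at most $4\Lambda I$. Hence $\theta_i/\tau$ is faint for $\tau=4\sqrt\Lambda\asymp\log^2n$. As in Lemma A.1(ii), the law of $w_i$ satisfies a Poincaré inequality with constant $\tau^2$.

*Step 4: comparing moments.* The laws of $w_0$ and $w_1$ are within $1/2$. Applying (A.1) to linear functions gives $\|Ew_0-Ew_1\|\le C\tau$.

Next take $f(w)=(w-Ew_0)^{\mathrm T}Q(w-Ew_0)$, with $Q$ symmetric and $\|Q\|_F=1$. The Poincaré inequalities bound both variances of $f$ by $C\tau^4$. So (A.1) gives
$$\|\operatorname{Cov}w_0-\operatorname{Cov}w_1\|_F\le C\tau^2.$$
The off-diagonal block of this difference is
$$
\operatorname{Cov}(\Gamma_0,g_0)-\operatorname{Cov}(\Gamma_1,g_1)-\delta\operatorname{Cov}(\Gamma_1)-\delta I .
$$
Lemma A.1 gives $\delta\|\operatorname{Cov}\Gamma_1\|_F\le2\delta\tau^2\sqrt H\le2\tau^2$. Taking $\lambda=c/\tau$ and using Lemma A.1(i) completes the proof. ∎

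**Lemma A.4.** *Let $M=\lceil\log n\rceil$ and $0\le a\le c/M^4$. There are $s,s^*\in\mathbb R^{2M}$, each with sum zero and $\ell_1$ norm at most $1/4$, such that $\|s^*\|^2-\|s\|^2=a$ and the following holds. If $\theta_1,\dots,\theta_{2M}$ are independent draws from a faint law on $\mathbb R^{2n}$ with covariance $V$, and $\Sigma\succeq I/2$, then*
$$
\mathrm{TV}\Big(\sum_js_j\theta_j+N(0,\Sigma+aV),\ \sum_js_j^*\theta_j+N(0,\Sigma)\Big)\le1/n .
$$

**Proof.** *Step 1: the weights.* For $j=1,\dots,M$, solve
$$
\dot u_j=\ell_j(u):=\prod_{k\ne j}\frac{u_k}{u_k-u_j},\qquad u_j(0)=j^2 .
$$
Initially $|\ell_j|=2(M!)^2/\{(M-j)!(M+j)!\}\le2$. On the box $\max_k|u_k-k^2|\le1/4$, this bound grows by at most the factor
$$
\prod_{k\ne j}\Big(1+\frac1{4k^2}\Big)\Big(1-\frac1{2(k-j)^2}\Big)^{-1}\le C .
$$
So the solution stays in the box for $0\le t\le c$.

The $\ell_j$ are the Lagrange weights for evaluating a polynomial of degree below $M$ at zero. Consequently $\sum_ju_j$ increases at unit rate, while $\sum_ju_j^k$ is constant for $2\le k\le M$.

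Let $s(t)$ list the $2M$ numbers $\pm\sqrt{u_j(t)}/(16M^2)$. Then
$$
\sum_j|s_j|\le\frac14,\qquad\max_j|s_j|\le\frac1{8M},\qquad\sum_j|\dot s_j|\le C,
$$
and
$$
\sum_j\dot s_js_j^k=0\qquad(2\le k\le2M). \tag{A.6}
$$
Moreover, $\|s(t)\|^2$ increases at rate $1/(128M^4)$. Take $s=s(0)$ and $s^*=s(t_1)$, where $t_1=128M^4a$.

*Step 2: a Stein expansion.* Put $\zeta=\theta-E\theta+\xi$. By Lemma A.1(ii) and Hilbert space duality, every centered $h\in L^2(\zeta)$ has a vector field $\psi$ such that $E\|\psi\|^2\le2Eh^2$ and $E(hf)=E(\psi^{\mathrm T}\nabla f)$ for all smooth Lipschitz $f$.

Apply this to the coordinates of $\zeta$, subtract the mean of the resulting field, and repeat. For vector fields $f$ with bounded derivatives, we obtain
$$
E\{\zeta^{\mathrm T}f(\zeta)\}=\sum_{k=1}^{2M-1}\langle c_k,E\nabla^kf(\zeta)\rangle+E\langle\psi_{2M}(\zeta),\nabla^{2M}f(\zeta)\rangle. \tag{A.7}
$$
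The tensors $c_k$ are constant, and $E\|\psi_{2M}\|_F^2\le4^M\cdot4n$. Taking $f$ linear shows that $c_1=V+I$.

*Step 3: interpolation.* Let $\zeta_j$ be independent copies of $\zeta$, and put
$$\Sigma_t=\Sigma+\|s^*\|^2V-\|s(t)\|^2(V+I).$$
The laws of $\sum_js_j(t)\zeta_j+N(0,\Sigma_t)$ join the two laws in the statement, and $\Sigma_t\succeq I/4$ for $0\le t\le t_1$.

For $|T|\le1$, let $F$ be the convolution of $T$ with $N(0,I/4)$. The Hermite expansion gives $\|\nabla^kF\|_F\le2^k\sqrt{k!}$ everywhere. With $G_t=\sum_js_j(t)\zeta_j+N(0,\Sigma_t-I/4)$,
$$
\frac d{dt}EF(G_t)=\sum_j\dot s_jE\{\zeta_j^{\mathrm T}\nabla F(G_t)\}-\Big(\sum_j\dot s_js_j\Big)\langle V+I,E\nabla^2F(G_t)\rangle .
$$
Apply (A.7) to each $\zeta_j$, conditionally on the other variables. The terms of order $k$ sum to
$$\Big(\sum_j\dot s_js_j^k\Big)\langle c_k,E\nabla^{k+1}F(G_t)\rangle.$$
For $k=1$ this cancels the last term of the derivative, and for $k\ge2$ it vanishes by (A.6). The remainder is at most
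$$
C\sqrt n\,(8M)^{-2M}\,2^M\,2^{2M+1}\sqrt{(2M+1)!}\le C\sqrt n\,M^{-M}.
$$
Integration over $t$ proves the lemma. ∎

### A.3. Proof of Theorem 1

*Upper bounds.* We may assume $\min(R,h)>n^{-1/2}$, since otherwise (2.4) suffices. Put $\delta=\min(R,h)/2$, and take a grid of spacing $n^{-2}$ in $[-1,1]$. Rounding $\beta$ to this grid changes the data law by at most $n^{-2}E\|x\|=o(1)$ in total variation.

Suppose every pair of grid values at distance at least $\delta$ had a test with errors at most $n^{-3}$, uniformly over $\Theta$. Estimate $\beta$ by any grid value that wins all its tests. With probability $1-o(1)$, the rounded true value is such a winner, and every winner is within $\delta$ of it. This would give $R\le\delta+n^{-2}<R$.

By (F5), there are therefore $b_0<b_1$ with $b_1-b_0\ge\delta$, and finite priors, whose data laws have overlap at least $n^{-4}$. Put $t=\delta/(b_1-b_0)$, and replace $y$ by
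$$t(y-b_0x)+N\{0,(1-t^2)I\}.$$
The overlap does not decrease. The coefficients become $0$ and $\delta$, and $\mathcal G$ becomes $t\mathcal G$, which does not increase the entropy index.

Lemma A.3 now gives a faint law on $\mathcal A^{[2]}\times\mathcal G^{[2]}$ showing that
$$\omega(\mathcal A^{[2]},\mathcal G^{[2]})\ge\lambda^2\delta\ge c\,\delta/\log^4n.$$
This proves the upper bounds in (a) and (c).

*Lower bounds.* Let $\mu$ be faint, with $\|\Delta(\mu)-\delta I\|_F\le1$ and $\delta>0$. Lemma A.1(ii) gives $\delta\le2$. Let $\bar\mu$ be the law of $(\Gamma,-g)$, and let $V,\bar V$ be the covariances of $\mu,\bar\mu$.

Take independent draws $\theta_j\sim\mu$ and $\bar\theta_j\sim\bar\mu$. With the weights of Lemma A.4, let $P$ and $P^*$ be the laws of
$$
\sum_j(s_j\theta_j+s_j^*\bar\theta_j)\quad\text{and}\quad\sum_j(s_j^*\theta_j+s_j\bar\theta_j).
$$
Comparing each with the sum that uses $s^*$ throughout gives
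$$
\mathrm{TV}\{P*N(0,\Sigma+aV),\ P^**N(0,\Sigma+a\bar V)\}\le2/n\qquad(\Sigma\succeq I/2). \tag{A.8}
$$
Put $b=a\delta$ and $\Sigma=\Sigma_b-aV$. The matrix $V-\bar V$ has zero diagonal blocks, and its off-diagonal blocks are $2\Delta(\mu)$ and its transpose. Hence $\|\Sigma+a\bar V-\Sigma_{-b}\|_F\le Ca$, and
$$
\mathrm{TV}\{P*N(0,\Sigma_b),\ P^**N(0,\Sigma_{-b})\}\le2/n+Ca=o(1). \tag{A.9}
$$

For (b), take $a=c/M^4$. With probability at least $1-4M/n$, a draw $(u,v)$ from either prior lies in $\Theta/2$. For $\beta=\pm b$, put $\Gamma=u$ and $g=v-\beta u$, which belongs to $\mathcal G$ because $\mathcal A\subset\mathcal G$. The data then have mean $(u,v)$ and covariance $\Sigma_\beta$. Conditioning on this event changes (A.9) by $o(1)$. No estimator can have error below $b$ with probability $3/4$ under both hypotheses, so $R\ge b$.

For (a) and (c), let $\mu$ be supported on $\Theta$, and take $a=c\min(1,h/\delta)/M^4$. Use $P$ and $P^*$ directly as priors for $(\Gamma,g)$. They are supported on $\mathcal A^{[4M]}\times\mathcal G^{[4M]}$.

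The actual mean of the data differs from $(\Gamma,g)$ by $(0,\pm b\Gamma)$. Both priors are centered, so by Lemma A.1(iii) this adds at most
$$CbE\|\Gamma\|\le Cb\sqrt H=o(1)$$
to (A.9). The minimax risk is again at least $b=c\min(\delta,h)/M^4$. Letting $\delta$ approach $\omega$ completes the proof. ∎

### A.4. Proof of Theorem 2

*Lower bound.* Comparing $(\Gamma,g)$ with $(\Gamma,-g)$ when $\|g\|\le1$, and likewise with the roles reversed, gives $R_2\ge c\,\omega_1$.

Let $\mu$ be faint on $\Theta$ with $\|\Delta(\mu)\|_F\le1$. Form $P$ and $P^*$ as above, with $a=c/M^4$. Taking $\Sigma=I-aV$ in (A.8) shows that $P*N(0,I)$ and $P^**N(0,I)$ are within $o(1)$. The two prior means of $\Gamma^{\mathrm T}g$ are $\mp a\operatorname{tr}\Delta(\mu)$.

Both priors are supported on $\Theta$, and both are faint by Lemma A.1(i). If an estimator has maximal root mean squared error $r$, Lemma A.1(ii) bounds its variance under either mixture by $2r^2$. Its bias is at most $r$. By (A.1), $2a|\operatorname{tr}\Delta(\mu)|\le6r$. Thus $R_2\ge c\,\omega_2/\log^4n$.

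*Upper bound.* Suppose $r=R_2/4\ge1/n$, and note that $|\Gamma^{\mathrm T}g|\le n^3$. For each multiple $q$ of $r$ in $[-n^3,n^3]$, consider testing $\Gamma^{\mathrm T}g\le q$ against $\Gamma^{\mathrm T}g\ge q+r$.

Suppose all these tests could have errors at most $n^{-13}$. Use the largest rejected $q$ as the estimate, or $-n^3$ if none is rejected. Its error is at most $2r$ except with probability $3n^{-9}$. Its mean squared error is then at most $4r^2+12n^{-3}<R_2^2$, a contradiction.

So (F5) and Lemma A.3, with $\delta=0$, give $\theta_0$ and $\theta_1$ satisfying $E(\Gamma_1^{\mathrm T}g_1)-E(\Gamma_0^{\mathrm T}g_0)\ge r$. The covariance part of this difference is at most $\lambda^{-2}\omega_2$. The remaining part is
$$
(E\Gamma_1)^{\mathrm T}(Eg_1-Eg_0)+(E\Gamma_1-E\Gamma_0)^{\mathrm T}Eg_0 .
$$
It is at most $2\omega_1/\lambda$, because $\lambda(E\theta_1-E\theta_0)$ belongs to $\Theta$ and has norm at most one. Hence $r\le C(\omega_1+\omega_2)\log^4n$. ∎

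### A.5. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Write $\lambda_a=EN_a$ and $F(\theta)=E\{T(\theta+\xi)\mid\theta\}$. The Poisson Poincaré inequality gives
$$\operatorname{Var}F\le\sum_a\lambda_aE\{F(\theta+\phi_a)-F(\theta)\}^2.$$
Each difference is the conditional covariance of $T$ with $\exp(\phi_a^{\mathrm T}\xi-\|\phi_a\|^2/2)$. The sum is therefore at most $\|G\|E\operatorname{Var}(T\mid\theta)$, where
$$G_{ab}=\sqrt{\lambda_a\lambda_b}\,\{\exp(\phi_a^{\mathrm T}\phi_b)-1\}.$$

The matrix $G$ is the entrywise product of two positive semidefinite matrices. The first has entries $\sqrt{\lambda_a\lambda_b}\,\phi_a^{\mathrm T}\phi_b$ and norm $\|\operatorname{Cov}\theta\|\le1/2$. The second has entries $\sum_{k\ge0}(\phi_a^{\mathrm T}\phi_b)^k/(k+1)!$ and diagonal at most $e-1$. Schur's inequality gives $\|G\|\le(e-1)/2<1$, which implies (2.2). ∎

**Proof of Theorem 3.** (a) Choose $w=w(x)$ to minimize $\|w\|+\sup_{g\in\mathcal G}|w^{\mathrm T}g|$ subject to $w^{\mathrm T}x=1$, and put $\hat\beta=w^{\mathrm T}y$. The error is $w^{\mathrm T}g+w^{\mathrm T}\varepsilon$, so it suffices to exhibit one good feasible vector.

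For each $k$, the step vectors $(1\{Z_{ik}\ge t\})_{i\le n}$ form a chain. Group them by their number of ones into intervals of length $4K$, and keep one vector from each nonempty group. Let $\Pi$ project orthogonally to all kept vectors and to $\Gamma$. Its rank is at least $n/2$, and every step vector $v$ has $\|\Pi v\|\le2\sqrt K$.

With probability tending to one,
$$\|\Pi\tilde x\|^2\ge n/4,\qquad\max_v|\tilde x^{\mathrm T}\Pi v|\le C\sqrt{K\log n}.$$
Every $g$ is a signed mixture of step vectors with total mass at most $K$. The feasible vector $\Pi\tilde x/\|\Pi\tilde x\|^2$ thus gives the bound.

(b), (c) We use a common construction. Let $q\ge n^{1/6}$. Suppose each component is given at most $2n/q$ vectors $\phi$, each with $\|\phi\|^2\le q$ and each representable by a measure of variation at most four. Let $\theta$ be the compound Poisson sum with jumps $\pm(\phi,\phi)/\sqrt{2q}$, each with intensity $\lambda/2$, where $\lambda=q^{3/2}/(n\log n)$.

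The number of jumps in one component has mean at most $2\sqrt q/\log n$. With probability at least $1-1/n$, all these counts are below $\sqrt q/3$, and then $\theta\in\Theta$. The cross-covariance is
$$
\Delta=\frac\lambda{2q}\sum_\phi\phi\phi^{\mathrm T}.
$$
By Proposition 1, $\theta$ is faint if $\|\Delta\|\le1/4$.

For (b), let $q$ be the least even integer above $\sqrt{n/K}$, and put $n'=q\lfloor n/q\rfloor$. In each coordinate, divide the first $n'$ ranks into consecutive blocks of size $q$. Each block gives a vector equal to $1$ on its first half, $-1$ on its second half, and $0$ elsewhere.

The sums $A_k=\sum\phi\phi^{\mathrm T}$ for the $K$ components are independent, with
$$
EA_k=\frac{n'}{n-1}\Big(I-\frac{\mathbf1\mathbf1^{\mathrm T}}n\Big),\qquad\|A_k\|_F^2=n'q .
$$
Put $\delta=\lambda Kn'/\{2q(n-1)\}$, which has order $(K/n)^{3/4}/\log n$. Then
$$
E\|\Delta-\delta I\|_F\le\delta+\frac\lambda{2q}\sqrt{Knq}=o(1).
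$$
So Theorem 1(b) applies with probability tending to one.

For (c), divide the observations into blocks of size $q^2$, and identify each block with the affine plane over $\mathbb F_q$. Let the $k$th covariate order the observations block by block and, within a block, line by line in the $k$th of the $q+1$ directions.

For each line $\ell$ in a block $B$, assign $\phi=\mathbf1_\ell-\mathbf1_B/q$ to the corresponding component. Also assign $\mathbf1_B/\sqrt q$ to the first component. Each point lies on $q+1$ lines and each pair of points lies on one line, so $\sum_\phi\phi\phi^{\mathrm T}=qI$. Hence $\Delta=\lambda I/2$, and Theorem 1(b) gives the result. ∎
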